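# Normality in bracket generating control problems: a converse of the embedding lemma

Claude

*Autonomous unpublished manuscript*

We study the role of normality in a fixed-endpoint control problem with $C^\infty$ data, bounded measurable controls and mixed constraints of full rank. We assume that Hörmander's bracket condition holds along the given process for a set of times of positive measure. For equality constraints, normality is shown to be necessary, as well as sufficient, for every admissible variation to be tangent in the uniform norm to a family of admissible processes. It is also equivalent to Abadie's condition, to an error bound, to constant rank, and to the admissible set being a $C^\infty$ manifold of finite codimension. For inequality constraints these equivalences hold after squared slack variables are introduced, while in the original variables the error bound is equivalent to normality with signed multipliers. For equality constrained problems which are affine in the control, and in which the control acts at every instant, normality is necessary for the second-order condition to hold for all Lagrangians and all multipliers.

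*Keywords:* optimal control; mixed constraints; normality; constraint qualifications; second-order necessary conditions.

## 1. Introduction

In the classical theory of the problem of Lagrange (Bliss, 1930), second-order necessary conditions rest on an embedding lemma: along a normal process, every solution of the linearized constraints is tangent to a one-parameter family of admissible processes. Hestenes (1966) proved the lemma for control problems. De Pinho & Rosenblueth (2007) carried the argument over to mixed state-control constraints by means of a uniform implicit function theorem. It is natural to ask whether something less than normality would give the same conclusion.

In mathematical programming the answer is affirmative. Linear independence of the gradients can be replaced there by constant rank, by an error bound or by a condition of Abadie type (see e.g. Andreani *et al.*, 2017). Ideas of this kind have been used to relax the pointwise rank assumption on mixed constraints (Li & Ye, 2016; Andreani *et al.*, 2020; Moreira & de Oliveira, 2026). The relation between normality and tangency is discussed by Becerril & Rosenblueth (2017), and by Massa *et al.* (2015), who call a process *ordinary* when the conclusion of the embedding lemma holds.

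Our aim is to show that, for nonholonomic systems, normality admits no such relaxation. The problem is that of minimizing $I(x,u)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$ subject to

a. $x:T\to\mathbb R^n$ Lipschitz; $u:T\to\mathbb R^m$ bounded and measurable;

b. $\dot x(t)=f(t,x(t),u(t))$ a.e. in $T$;

c. $x(t_0)=\xi_0$, $x(t_1)=\xi_1$;

d. $(t,x(t),u(t))\in\mathcal A$ a.e. in $T$,

where $T=[t_0,t_1]$. A pair satisfying (a)–(d) is an *admissible process*. The constraints are of class $C^\infty$ and satisfy the bracket condition (H) of Section 2.

Three cases are treated in turn. When $\mathcal A$ is the whole space, or is given by equalities of full rank, we prove the converse of the embedding lemma (Theorems 2.3 and 4.2). We also prove that the admissible set contains no smooth manifold of finite codimension through an abnormal process. Abnormality therefore cannot be removed by rewriting the endpoint conditions, or by adding finitely many smooth conditions. When inequalities are present there are two notions of normality, and we characterize both (Theorems 5.2 and 5.4). Finally, for equality constrained problems which are affine in the control, with a control that acts at every instant, we show that every abnormal process is the unique solution of a problem whose second variation, for a suitable multiplier, takes negative values (Theorem 6.1).

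The closest earlier work deals with the Hessian of the endpoint map. If that Hessian does not vanish on the admissible variations, the failure of the embedding lemma is classical. Much more is known under nondegeneracy assumptions (Bryant & Hsu, 1993; Agrachev & Sarychev, 1996; Arutyunov & Izmailov, 2004). Boarotto *et al.* (2024) relate higher differentials of the endpoint map to Lie brackets along sub-Riemannian minimizers of corank one. Sontag (1992) and Coron (1994) show, under bracket conditions, that generic smooth controls are normal. Here the control is a given measurable function, the corank is arbitrary, and neither optimality nor nondegeneracy is assumed. We know of no earlier converse in this generality.

The proof shows that no nonzero linear combination of the endpoint constraints is a finite sum of products of functions vanishing at the process. Several of its ingredients are borrowed. The principle that Lie elements annihilate products goes back to Ree (1958). We use the operator calculus for flows (Agrachev & Sachkov, 2004, Chapter 2) and an infinitesimal version of the Lie saturate of Jurdjevic & Kupka (1981). The last step is the standard lower bound for the number of products needed to write a form (Schmidt, 1985; Ananyan & Hochster, 2020).

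## 2. The unconstrained problem

Throughout, *smooth* means $C^\infty$, $f$ is smooth on $\mathbb R\times\mathbb R^n\times\mathbb R^m$, and $^*$ denotes transpose. Relations between measurable functions hold almost everywhere. The space $\mathcal U$ of controls carries the uniform norm. It may be taken to be either $L^\infty(T;\mathbb R^m)$ or the closure in it of the step functions. The second space contains the piecewise continuous functions.

Fix an admissible process $(x_0,u_0)$ with $u_0\in\mathcal U$, and put
$$\tilde x_0(t)=(t,x_0(t),u_0(t)),\qquad A(t)=f_x(\tilde x_0(t)),\qquad B(t)=f_u(\tilde x_0(t)).$$
For $u$ near $u_0$, the solution $x_u$ of (b) with $x_u(t_0)=\xi_0$ depends smoothly on $u$. The *endpoint map* $E(u)=x_u(t_1)$ satisfies $E'(u_0)v=y_v(t_1)$, where
$$\dot y_v=Ay_v+Bv,\qquad y_v(t_0)=0.$$

In this section $\mathcal A$ is the whole space. With a view to Section 4, we write $\mathcal M$ for a small neighbourhood of $u_0$ and $\mathcal T=\mathcal U$ for its tangent space. Let $S=\{u\in\mathcal M\mid E(u)=\xi_1\}$.

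**DEFINITION 2.1**

- *Admissible variations.* These are the elements of $Y=\{v\in\mathcal T\mid y_v(t_1)=0\}$.

- *Tangent cone.* The set $\mathcal C$ consists of all limits of sequences $(u_j-u_0)/\epsilon_j$ with $u_j\in S$ and $\epsilon_j\downarrow0$. It is a closed subset of $Y$. Abadie's condition is the equality $\mathcal C=Y$.

- *Normality.* An *abnormal multiplier* is a solution $p$ of $\dot p=-A^*p$, $B^*p=0$. The process is *normal* if the only one is $p\equiv0$. The final values $p(t_1)$ of the abnormal multipliers form the orthogonal complement of $R:=E'(u_0)\mathcal T$.

- *Brackets.* Consider the vector field $D=\partial_t+f\partial_x$ on $\mathbb R^{1+n+m}$. Let $\mathcal B_\ell$ be the set of brackets
$$[Z_1,[Z_2,\dots,[Z_{j-1},Z_j]\dots]],\qquad 2\le j\le\ell,\quad Z_i\in\{D,\partial_{u^1},\dots,\partial_{u^m}\}.$$
They have only $x$-components, and we regard them as functions $X(t,x,u)$ with values in $\mathbb R^n$.

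Our basic assumption is the following.

**H.** For some $\ell$, the vectors $X(\tilde x_0(t))$, $X\in\mathcal B_\ell$, span $\mathbb R^n$ for all $t$ in a set of positive measure.

**NOTE 2.2** The Lie algebra generated by $D$ and the fields $\partial_u^\alpha f$, $|\alpha|\ge1$, is stable under differentiation in $u$. It is therefore the span of $D$ and all the $\mathcal B_\ell$. In this algebra $u$ is only a parameter. Hence, if the brackets span a space of dimension $d$ at $(\bar t,\bar x,\bar u)$, then $1+d$ is the rank at $(\bar t,\bar x)$ of the Lie algebra on $\mathbb R^{1+n}$ generated by the Taylor coefficients at $\bar u$ of
$$u\mapsto\partial_t+f(\cdot,\cdot,u)\partial_x .$$
For $f=\sum u^iX_i(x)$, the equality $d=n$ is the usual bracket condition on $X_1,\dots,X_m$.

By a *smooth submanifold of finite codimension through $u_0$* we mean the zero set, near $u_0$, of finitely many smooth functions on $\mathcal M$ which vanish at $u_0$ and have independent derivatives there.

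**THEOREM 2.3** Assume (H). The following are equivalent.

a. $(x_0,u_0)$ is normal.

b. Every $v\in Y$ is the velocity at $u_0$ of a smooth curve in $S$.

c. $\mathcal C$ has an interior point relative to $Y$.

d. There is $c>0$ such that $\operatorname{dist}(u,S)\le c|E(u)-\xi_1|$ for all $u\in\mathcal M$ near $u_0$.

e. The map $E:\mathcal M\to\mathbb R^n$ has constant rank near $u_0$.

f. $S$ contains a smooth submanifold of finite codimension through $u_0$.

If these conditions hold, then $\mathcal C=Y$ and, near $u_0$, $S$ is a smooth submanifold of codimension $n$. If they fail, $\mathcal C$ lies in the zero set of a nonzero continuous homogeneous polynomial on $Y$ of degree at most $m\ell$.

The theorem depends on the next lemma, which is proved in Section 3. Neither the lemma nor its corollary requires (H).

**LEMMA 2.4** Let $\dot p=-A^*p$, $\ell\ge2$ and $k=m\ell$. Suppose that, near $u_0$,
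$$\langle p(t_1),E(u)-\xi_1\rangle=\sum_{i=1}^\nu g_i(u)h_i(u)+O(\|u-u_0\|^{k+1}),\tag{1}$$
where $g_i,h_i$ are smooth real functions vanishing at $u_0$. Then
$$\langle p(t),X(\tilde x_0(t))\rangle=0\quad\text{a.e., for all }X\in\mathcal B_\ell.\tag{2}$$

**COROLLARY 2.5** Suppose that $E(u)-\xi_1=O(\|u-u_0\|^{m\ell+1})$ on a smooth submanifold of finite codimension through $u_0$. Then every abnormal multiplier satisfies (2).

*Proof.* Choose coordinates $(a,b)$ centred at $u_0$, with $b\in\mathbb R^\nu$, in which the submanifold is $\{b=0\}$. Let $e(a,b)$ be the left-hand side of (1). Then
$$e(a,b)=e(a,0)+\sum_{i=1}^\nu b_i\int_0^1e_{b_i}(a,\tau b)\,d\tau .$$
Since $p$ is abnormal, $e'(0,0)=0$, so the integrals vanish at the origin. Thus (1) holds. $\square$

*Proof of Theorem 2.3.* By the inverse function theorem there is a smooth chart $\chi$ of $\mathcal M$, defined near the origin of $Y\times R$, such that
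$$\chi(a,0)=u_0+a+O(\|a\|^2),\qquad E(\chi(a,b))=\xi_1+b+G(a,b).$$
Here $G$ takes values in $R^\perp$ and vanishes at the origin together with its derivative. Near $u_0$, the set $S$ consists of the points $\chi(a,0)$ with $G(a,0)=0$.

Clearly (a) implies (e). If (e) holds then $G_a\equiv0$, so $G(\cdot,0)\equiv0$ and $S$ is the submanifold $\{b=0\}$. This gives (b), (d) and (f). Condition (b) implies $\mathcal C=Y$. So does (d), because $E(\chi(\epsilon v,0))-\xi_1=O(\epsilon^2)$ for $v\in Y$. Hence each of them implies (c).

By Corollary 2.5 and (H), condition (f) forces every abnormal multiplier to vanish at some instant, and hence identically. Thus (f) implies (a).

Suppose finally that (a) fails. The same corollary, applied to $\{b=0\}$, shows that $G(a,0)$ is not $O(\|a\|^{m\ell+1})$. Its first nonzero Taylor term therefore has a degree $j\le m\ell$. If $F$ is a nonzero component of that term, then
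$$F(a)=O(\|a\|^{j+1})\quad\text{whenever }\chi(a,0)\in S.\tag{3}$$
It follows that $F=0$ on $\mathcal C$. A nonzero polynomial cannot vanish on an open set, so (c) fails. $\square$

For analytic systems the bracket condition can be dispensed with, in the following sense.

**COROLLARY 2.6** If $f$ is real analytic, then (b)–(f) are equivalent, whether or not (H) holds.

*Proof.* In view of the preceding proof, it remains to derive (e) from (c) or (f). If (c) holds, all Taylor terms of $G(\cdot,0)$ vanish, by the argument leading to (3). In either case, Corollary 2.5 shows that abnormal multipliers satisfy (2) for every $\ell$.

By the theorem of Nagano (1966), the orbit through $(t_0,\xi_0)$ of the fields $\partial_t+f(\cdot,\cdot,u)\partial_x$, $u\in\mathbb R^m$, is an immersed manifold whose tangent spaces are spanned by the Lie algebra of these fields. Let its dimension be $1+d$. It contains the graphs of all trajectories from $(t_0,\xi_0)$, so $E$ has rank at most $d$ everywhere.

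By analyticity in $u$ and Note 2.2, the brackets span a space of dimension $d$ at each $\tilde x_0(t)$. Hence $\dim R^\perp\le n-d$. The rank of $E$ is thus $d$ at $u_0$, and therefore near $u_0$. $\square$

**NOTE 2.7** Suppose $u_0$ is piecewise continuous and (H) holds. With the second choice of $\mathcal U$, piecewise continuous variations are dense in $Y$. If the process is abnormal, some of them lie outside $\mathcal C$. The theorem thus contains the converse of Lemma 2.5 of de Pinho & Rosenblueth (2007), the derivative of the family being understood uniformly in $t$.

**EXAMPLE 2.8** In the following examples $u_0\equiv0$ is abnormal and both endpoints are zero.

For $\dot x=(u,u)$, conditions (b)–(f) hold, so (H) cannot be omitted from Theorem 2.3. For $\dot x=u^2$, (H) holds and $S=\{0\}$, so the codimension in (f) must be finite.

No fixed class $C^r$, $r\ge1$, suffices in (f). Let $T=[0,3]$ and let $N>3r$ be even. Take a smooth function $a$ supported in $[1,2]$ with integral 1, and a smooth function $b$ which vanishes on $[1,2]$ and is positive elsewhere. The system
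$$\dot x_1=b(t)u,\qquad \dot x_2=a(t)x_1^3-u^N$$
satisfies (H), and $S$ is given by
$$\int_0^3bu\,dt=0,\qquad \int_0^1bu\,dt=\|u\|_{L^N}^{N/3}.$$
The last function is of class $C^r$ and has derivative zero at the origin. Hence, near the origin, $S$ is a $C^r$ submanifold of codimension 2.

## 3. Auxiliary results

This section is devoted to Lemma 2.4. After multiplying $f$ by a cut-off function equal to 1 near the closure of the graph of the process, we may assume that $f$ has compact support.

Vector fields on $\mathbb R^n$ will be regarded as first-order differential operators. Convergence of operators of bounded order means locally uniform convergence of their coefficients and of all derivatives of these. Composition is continuous for this convergence.

Let $\Phi_t$ be the flow of $\dot x=f(t,x,u_0(t))$ from time $t_0$. For a smooth function $X(t,x,u)$ with values in $\mathbb R^n$, define the vector fields
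$$X^\circ(t,u)(z)=\Phi_t'(z)^{-1}X(t,\Phi_t(z),u),\qquad X^\circ(t)=X^\circ(t,u_0(t)).$$
All derivatives of $X^\circ(t,u)(z)$ in $(z,u)$ are bounded and Lipschitz in $t$, locally uniformly in $(z,u)$. By the usual formula for the derivative of a pull-back, at each Lebesgue point $t$ of $u_0$ we have
$$\lim_{\tau\to t}\frac{X^\circ(\tau,u_0(t))-X^\circ(t)}{\tau-t}=[D,X]^\circ(t).\tag{4}$$

For a step function $v$, let $\Psi_v$ be the flow over $T$ of the field $f^\circ(t,u_0(t)+v(t))-f^\circ(t)$. Then
$$E(u_0+v)=\Phi_{t_1}(\Psi_v(\xi_0)).\tag{5}$$

Given variables $s_1,\dots,s_k$ and a set $K\subset\{1,\dots,k\}$, put $s_K=\prod_{i\in K}s_i$ and $\partial_K=\prod_{i\in K}\partial_{s_i}$. A *$k$-family* on an open interval $J\subset T$ is an expression
$$v(s)=\sum_{K\ne\emptyset}s_Kv_K,$$
where the $v_K$ are step functions with compact support in $J$. Its *operator* is
$$P_v=1+\sum_{K\neq\emptyset}s_KP_K,\qquad P_K\theta=\partial_K(\theta\circ\Psi_{v(s)})\big|_{s=0}\quad(\theta\in C^\infty(\mathbb R^n)).$$
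Each $P_K$ is a differential operator of order at most $|K|$. Such expressions are multiplied under the rule $s_i^2=0$.

Let $Z(\tau)$ be the Taylor expansion in $s$, under the same rule, of the field which generates $\Psi_{v(s)}$. Iterating the integral equation of the flow, we obtain
$$P_v=1+\sum_{j=1}^k\int_{\tau_1<\dots<\tau_j}Z(\tau_1)\cdots Z(\tau_j)\,d\tau_1\cdots d\tau_j.\tag{6}$$
If the support of $v$ precedes that of $v'$, then $P_{v+v'}=P_vP_{v'}$.

Let $\mathcal G_k(J)$ be the closure of the set of operators of $k$-families on $J$. For $t<t_1$ define
$$\mathcal G_k(t)=\bigcap_{t<\tau\le t_1}\mathcal G_k((t,\tau)),$$
and let $\mathcal V_k(t)$ be the set of vector fields $V$ such that $1+s_1\cdots s_kV\in\mathcal G_k(t)$.

**LEMMA 3.1**

a. $\mathcal V_k(t)$ is a closed linear space, contained in $\mathcal V_{k+1}(t)$.

b. $[\mathcal V_k(t),\mathcal V_l(t)]\subset\mathcal V_{k+l}(t)$.

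c. Let $\tau_j>t$, $\tau_j\to t$, $V\in\mathcal V_k(t)$ and $V_j\in\mathcal V_k(\tau_j)$. If $(V_j-V)/(\tau_j-t)\to W$, then $W\in\mathcal V_k(t)$.

*Proof.* The closed set $\mathcal G_k(t)$ is stable under products. Indeed, let $P,P'\in\mathcal G_k(t)$ and $\tau>t$. Approximate $P'$ by the operator of a family on $(t,\tau)$. This family vanishes on some interval $(t,\tau')$, and $P$ can be approximated by the operator of a family on that interval.

One may multiply a variable by a constant, rename variables, or replace $s_k$ by $s_ks_{k+1}$. Each of these substitutions turns families into families and acts in the same way on their operators. Together with the identity $(1+aV)(1+aW)=1+a(V+W)$, where $a=s_1\cdots s_k$, this proves (a).

With $b=s_{k+1}\cdots s_{k+l}$, (b) follows from
$$(1+aV)(1+bW)(1-aV)(1-bW)=1+ab[V,W].$$

For (c), let $h_j=\tau_j-t$. If $\tau_j<\tau$, then
$$1+a\frac{V_j-V}{h_j}=\Big(1-\frac{aV}{h_j}\Big)\Big(1+\frac{aV_j}{h_j}\Big)\in\mathcal G_k((t,\tau_j))\,\mathcal G_k((\tau_j,\tau))\subset\mathcal G_k((t,\tau)).$$
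Now let $j\to\infty$. $\square$

**LEMMA 3.2** If $|\alpha|=k\ge1$, then $(\partial_u^\alpha f)^\circ(t)\in\mathcal V_k(t)$ at every Lebesgue point $t<t_1$ of $u_0$.

*Proof.* Let $e_1,\dots,e_k$ be the coordinate directions which occur in $\partial_u^\alpha$, counted with multiplicity. On $[t+h,t+2h]$, let $(a_1(\tau),\dots,a_k(\tau))$ run periodically through the $2^{k-1}$ vectors of signs whose product is 1, spending equal times at each. Set $a_i=0$ elsewhere. As the period tends to zero, $a_K=\prod_{i\in K}a_i$ tends to zero weakly$^*$ for every nonempty proper subset $K$.

For the family $v(s)=\sum s_ia_ie_i$, the coefficient of $s_K$ in $Z(\tau)$ is $a_K(\tau)$ times the derivative of $f^\circ(\tau,\cdot)$ at $u_0(\tau)$ in the directions $e_i$, $i\in K$. Expand the integrals in (6). Apart from the term with $j=1$ and $K=\{1,\dots,k\}$, each term is the integral of a fixed bounded kernel against a product $a_{K_1}(\tau_1)\cdots a_{K_j}(\tau_j)$ in which all the $K_i$ are proper.

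These products tend to zero weakly$^*$ on $T^j$. The kernels are bounded together with all their space derivatives, so the corresponding operators tend to zero. Thus
$$P_v\to1+s_1\cdots s_k\int_{t+h}^{t+2h}(\partial_u^\alpha f)^\circ(\tau)\,d\tau .$$
Replace $s_1$ by $s_1/h$ and let $h\downarrow0$. $\square$

Brackets with $D$ involve differentiation in time, although $u_0$ is only measurable. The next lemma makes this possible.

**LEMMA 3.3** Let $T'\subset T$ have full measure. For almost every $t$ there are $\tau_j\in T'$, with $\tau_j>t$ and $\tau_j\to t$, such that
$$|u_0(\tau_j)-u_0(t)|^{m+1}=o(\tau_j-t).$$

*Proof.* Suppose not. Then there are $\epsilon,\delta>0$ and a set $\Sigma\subset T'$ of positive outer measure such that
$$|u_0(\tau)-u_0(t)|^{m+1}\ge\epsilon(\tau-t)\qquad(t\in\Sigma,\ \tau\in T'\cap(t,t+\delta)).$$
We may assume that $\Sigma$ has diameter less than $\delta$. Cover the range of $u_0$ by $O(\eta^{-m})$ sets of diameter $\eta$. The preimage of each meets $\Sigma$ in a set of diameter at most $\eta^{m+1}/\epsilon$. The outer measure of $\Sigma$ is therefore $O(\eta)$ as $\eta\downarrow 0$, a contradiction. $\square$

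**LEMMA 3.4** If $X\in\mathcal B_\ell$, then $X^\circ(t)\in\mathcal V_{m\ell}(t)$ for almost every $t$.

*Proof.* Say that $X$ *has weight $k$* if, for every multi-index $\alpha$,
$$(\partial_u^\alpha X)^\circ(t)\in\mathcal V_{k+|\alpha|}(t)\quad\text{a.e.}$$
By Lemma 3.2, $[\partial_{u^i},D]=f_{u^i}$ has weight 1. If $X$ has weight $k$, then $[\partial_{u^i},X]$ has weight $k+1$. It suffices to show that $[D,X]$ then has weight $k+m$.

By Leibniz' rule,
$$\partial_u^\alpha[D,X]=[D,\partial_u^\alpha X]+\sum_{0\ne\beta\le\alpha}\binom\alpha\beta[\partial_u^\beta f,\partial_u^{\alpha-\beta}X].$$
Pull-back preserves the brackets in the sum. By Lemmas 3.1(b) and 3.2, these give elements of $\mathcal V_{k+|\alpha|}(t)$.

For the first term, put $W=\partial_u^\alpha X$ and $k'=k+|\alpha|+m$. Let $T'$ be a set of Lebesgue points, of full measure, on which $(\partial_u^\beta W)^\circ(\tau)\in\mathcal V_{k'}(\tau)$ for all $|\beta|\le m$. Take $t\in T'$ and $\tau_j$ as in Lemma 3.3, and set
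$$V_j=\sum_{|\beta|\le m}\frac{(u_0(t)-u_0(\tau_j))^\beta}{\beta!}(\partial_u^\beta W)^\circ(\tau_j)\in\mathcal V_{k'}(\tau_j).$$
By Taylor's formula, $V_j=W^\circ(\tau_j,u_0(t))+o(\tau_j-t)$. By (4) and Lemma 3.1(c), $[D,W]^\circ(t)\in\mathcal V_{k'}(t)$. $\square$

*Proof of Lemma 2.4.* Let $\theta=\langle p(t_1),\Phi_{t_1}(\cdot)-\xi_1\rangle$. By (5), the left-hand side of (1) at $u_0+v$ equals $\theta(\Psi_v(\xi_0))$. Moreover,
$$(X^\circ(t)\theta)(\xi_0)=\langle p(t),X(\tilde x_0(t))\rangle .$$
Suppose (2) fails. By Lemma 3.4 there are $t$ and $V\in\mathcal V_k(t)$ with $(V\theta)(\xi_0)=1$.

Fix $N>2^{k+1}\nu$. We can choose $k$-families $v^1,\dots,v^N$, with successive supports, whose operators are all as close as we please to $1+s_1\cdots s_kV$. To do so, choose $v^N$ first, then $v^{N-1}$ between $t$ and the support of $v^N$, and so on. For $z\in\mathbb R^N$ put
$$v_z(s)=\sum_{j=1}^Nv^j(z_js_1,\dots,z_js_k),\qquad Q(z)=\partial_{s_1}\cdots\partial_{s_k}\,\theta(\Psi_{v_z(s)}(\xi_0))\big|_{s=0}.$$
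We compute $Q$ in two ways.

First, the operator of $v_z$ is the product of the operators of the $v^j$, with $s$ replaced by $z_js$ in the $j$th factor. Hence $Q$ is a homogeneous polynomial of degree $k$. Since
$$\prod_{j=1}^N(1+z_j^ks_1\cdots s_kV)=1+(z_1^k+\dots+z_N^k)s_1\cdots s_kV,$$
the coefficients of $Q$ can be made arbitrarily close to those of $z_1^k+\dots+z_N^k$. The gradient of the latter polynomial has no zero on the unit sphere of $\mathbb C^N$. By compactness, we can choose the families so that the same is true of $Q$.

Second, (1) and Leibniz' rule give
$$Q=\sum_{i=1}^\nu\sum_Kg_{i,K}\,h_{i,K^c},\qquad g_{i,K}(z)=\partial_K\,g_i(u_0+v_z(s))\big|_{s=0},$$
with $h_{i,K}$ defined in the same way. Only nonempty proper subsets $K$ occur, because $g_i$ and $h_i$ vanish at $u_0$. By the chain rule, $g_{i,K}$ and $h_{i,K}$ are homogeneous polynomials of degree $|K|\ge1$. There are fewer than $N$ of them, so they have a common zero on the unit sphere of $\mathbb C^N$. The gradient of $Q$ vanishes at that point, which is a contradiction. $\square$

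## 4. Equality constraints

Let $\mathcal A=\{\varphi=0\}$, where $\varphi:\mathbb R^{1+n+m}\to\mathbb R^q$ is smooth and $\varphi_u$ has rank $q$ on $\mathcal A$. Only a neighbourhood of the closure of the graph of the process will matter. Put
$$\varphi_u^+=\varphi_u^*(\varphi_u\varphi_u^*)^{-1},\qquad\Gamma(u)(t)=\varphi(t,x_u(t),u(t)).$$
The map $\Gamma$ is smooth. Its derivative at $u_0$ is $\Gamma'v=\varphi_xy_v+\varphi_uv$, with coefficients evaluated at $\tilde x_0(t)$. The equation $\Gamma'v=e$ is solved by the feedback $v=\varphi_u^+(e-\varphi_xy_v)$, so $\Gamma'$ has a bounded right inverse. Hence
$$\mathcal M=\{u\text{ near }u_0\mid\Gamma(u)=0\}$$
is a smooth submanifold of $\mathcal U$, with tangent space $\mathcal T=\ker\Gamma'$. We define $S$, $Y$, $\mathcal C$ and $R$ from these as in Section 2.

**DEFINITION 4.1**

- *Normality.* An *abnormal multiplier* is a pair $(p,\mu)$ such that
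$$\dot p=-A^*p+\varphi_x^*\mu,\qquad B^*p=\varphi_u^*\mu.\tag{7}$$
The process is *normal* if the only one is $(0,0)$.

- *Brackets.* Let $\mathcal D$ be the distribution on the manifold $\mathcal A$ defined by $dx=f\,dt$. Assumption (H) now means that the local sections of $\mathcal D$ and their brackets of length at most $\ell$ span the tangent space of $\mathcal A$ at $\tilde x_0(t)$, for all $t$ in a set of positive measure. For $q=0$ this is the assumption of Section 2.

**THEOREM 4.2** With these definitions, Theorem 2.3 holds for mixed equality constraints.

*Proof.* We use the reduction of Hestenes, in the form given by de Pinho & Rosenblueth (2007, Lemma 3.2 and Note 3.3). Solve $\varphi(t,x,u+\varphi_u^*b)=0$ for small $b$, near the closure of the graph of the process, and put $U=u+\varphi_u^*b$. Then
$$\pi(t,x,u)=(t,x,U(t,x,u))$$
is a smooth retraction into $\mathcal A$. On $\mathcal A$ we have $U_x=-\varphi_u^+\varphi_x$ and $U_u=I-\varphi_u^+\varphi_u$.

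Let $\hat f=f\circ\pi$, extended by means of a cut-off function. Hats will denote the objects attached to the unconstrained system $\dot x=\hat f$. We need three facts.

First, $\rho(u)(t)=U(t,\hat x_u(t),u(t))$ defines a smooth retraction from a neighbourhood of $u_0$ in $\mathcal U$ into $\mathcal M$, and $\hat E=E\circ\rho$. In particular, $\hat R=R$.

Second, $\hat A=A+BU_x$ and $\hat B=BU_u$. The equations $\dot p=-\hat A^*p$, $\hat B^*p=0$ are therefore (7) with $\mu=(\varphi_u^+)^*B^*p$, and (7) forces this value of $\mu$. The two problems thus have the same abnormal multipliers $p$.

Third, $\hat f$ satisfies (H) with the same $\ell$. Indeed, $\pi$ is a submersion into $\mathcal A$ near each $\tilde x_0(t)$, and $\hat{\mathcal D}=(\pi')^{-1}\mathcal D$. Local sections of $\mathcal D$ lift to $\pi$-related sections of $\hat{\mathcal D}$. Their brackets are again $\pi$-related, and $\ker\pi'\subset\hat{\mathcal D}$.

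Suppose now that the hypothesis of Corollary 2.5 holds on a submanifold of $\mathcal M$, and let $(p,\mu)$ be an abnormal multiplier. The proof of that corollary gives (1) on $\mathcal M$. Composing with $\rho$, we obtain (1) for $\hat E$. By Lemma 2.4 and (H), $p\equiv0$. This is the only use of the corollary in the proof of Theorem 2.3, and the rest of that proof applies unchanged. $\square$

**NOTE 4.3** Suppose $f$ and $\varphi$ are affine in $u$. Then so are $U=u-\varphi_u^+\varphi$ and $\hat f$, and the maps $u\mapsto x_u$, $\Gamma$ and $\rho$ are smooth near $u_0$ in $L^2$. A relation (1) in $L^2$ restricts to one in $L^\infty$. Hence Theorem 4.2 and the estimate (3) also hold with $\mathcal U=L^2$, provided $u_0$ is bounded.

In particular, consider the horizontal curves which join two given points, for a bracket generating system $\dot x=\sum u^iX_i(x)$. Among those with bounded control, the singular curves are exactly the ones near which this set fails to be a smooth submanifold of $L^2$ of finite codimension.

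## 5. Inequality constraints

Now let
$$\mathcal A=\{\varphi_\alpha\le0\ (1\le\alpha\le r),\ \varphi_\beta=0\ (r<\beta\le q)\},$$
with $\varphi$ smooth. Following de Pinho & Rosenblueth (2007), we assume that the $q\times(m+r)$ matrix
$$\Lambda=(\varphi_u\ \ \ \delta_{i\alpha}\varphi_\alpha)$$
has rank $q$ on $\mathcal A$. Equivalently, the gradients in $u$ of the active constraints are independent.

The symbols $\mathcal M$, $\mathcal T$, $S$, $Y$, $R$ and assumption (H) will refer to the problem in which the inequalities are ignored, that is, to $\mathcal A_0=\{\varphi_\beta=0\ (\beta>r)\}$. The map $\Gamma$ retains all $q$ components.

**DEFINITION 5.1** An *abnormal multiplier* is a solution of (7) with $\mu_\alpha\varphi_\alpha(\tilde x_0)=0$ for all $\alpha\le r$. The process is *normal* if the only one is $(0,0)$. It is *weakly normal* if the only one with all $\mu_\alpha\ge0$ is $(0,0)$.

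The first notion is that of de Pinho & Rosenblueth (2007, Definition 6.5). The second says that the cost multiplier cannot vanish in a nontrivial solution of the first-order conditions.

The device of Valentine (1937) introduces new controls $w\in\mathbb R^r$ and replaces the inequalities by $\varphi_\alpha+(w^\alpha)^2=0$. We call the result the *lifted problem*. Its constraint set $\hat{\mathcal A}$ satisfies the rank assumption of Section 4. The process lifts to $(x_0,u_0,w_0)$, where $w_0^\alpha=(-\varphi_\alpha(\tilde x_0))^{1/2}$.

**THEOREM 5.2** Assume (H). Each of the properties (b)–(f) of Theorem 2.3, for the lifted process, is equivalent to the normality of $(x_0,u_0)$.

*Proof.* For the lifted problem, (7) contains the additional equations $\mu_\alpha w_0^\alpha=0$. The two notions of normality therefore agree. By Theorem 4.2, it remains to verify (H) on $\hat{\mathcal A}$.

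Fix a point of $\mathcal A$. By the rank assumption there are local coordinates $(t,x,a,b)$ on $\mathcal A_0$ in which $a$ consists of the functions $-\varphi_\alpha$ active at that point. In these coordinates $\mathcal D$ is given by $dx=g(t,x,a,b)\,dt$.

Near the lifted point, the functions $t$, $x$, $b$ and the active slack variables $w$ are coordinates on $\hat{\mathcal A}$. The distribution there is given by $dx=g(t,x,w^2,b)\,dt$, the square being taken componentwise. The two right-hand sides have the same nonzero Taylor coefficients in the control variables. The result follows from Note 2.2. $\square$

We turn to the original variables and take $\mathcal U=L^\infty$. Let $\mathcal M_-$ and $S_-$ be the subsets of $\mathcal M$ and $S$ on which $\Gamma_\alpha(u)\le0$ for all $\alpha\le r$. Define
$$\mathcal K=\{v\in\mathcal T\mid\Gamma_\alpha'v+c\,\Gamma_\alpha(u_0)\le-\eta\ \ (\alpha\le r)\text{ for some }c,\eta>0\}.$$
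This is an open convex cone in $\mathcal T$. If $u_\epsilon$ is a smooth curve in $\mathcal M$ which starts at $u_0$ with velocity $v\in\mathcal K$, then
$$\Gamma_\alpha(u_\epsilon)\le(1-c\epsilon)\Gamma_\alpha(u_0)-\eta\epsilon+o(\epsilon),$$
so $u_\epsilon\in\mathcal M_-$ for small $\epsilon>0$.

Along the process, $(\Lambda\Lambda^*)^{-1}$ is bounded. Given bounded functions $e$ and $h$ with $\Lambda h=0$, the feedback
$$(v,z)=\Lambda^*(\Lambda\Lambda^*)^{-1}(e-\varphi_xy_v)+h\tag{8}$$
determines bounded $v$ and $z$ such that $\Gamma_\alpha'v+z_\alpha\Gamma_\alpha(u_0)=e_\alpha$ and $\Gamma'_\beta v=e_\beta$. Thus $v\in\mathcal K$ whenever $e_\beta=0$ and $e_\alpha\le-\eta<0$. Note also that every abnormal multiplier satisfies
$$\langle p(t_1),E'(u_0)v\rangle=\int_T\langle\mu,\Gamma'v\rangle\,dt\qquad(v\in\mathcal U).\tag{9}$$

**LEMMA 5.3**

a. If $\mathcal K\cap Y=\emptyset$, there is an abnormal multiplier with all $\mu_\alpha\ge0$ and some $\mu_\alpha\not\equiv0$.

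b. The process is weakly normal if and only if $\mathcal K\cap Y\ne\emptyset$ and $R=\mathbb R^n$.

*Proof.* (a) The nonempty convex cone $E'(u_0)\mathcal K$ is open in $R$ and does not contain 0. Hence some nonzero $\lambda\in R$ is nonpositive on it. Let $p$ solve the first equation in (7) with $p(t_1)=\lambda$ and $\mu=(\Lambda\Lambda^*)^{-1}\varphi_uB^*p$. For $v$ given by (8), differentiation of $\langle p,y_v\rangle$ yields
$$\langle\lambda,E'(u_0)v\rangle=\int_T\{\langle\mu,e\rangle+\langle(B^*p,0),h\rangle\}\,dt .$$
This is nonpositive whenever $\Lambda h=0$, $e_\beta=0$ and $e_\alpha\le-\eta<0$. Therefore $\mu_\alpha\ge0$, and $(B^*p,0)$ is orthogonal to $\ker\Lambda$. The latter means that $(B^*p,0)=\Lambda^*\mu$, so $(p,\mu)$ is an abnormal multiplier. If all the $\mu_\alpha$ vanished, (9) would give $\lambda\perp R$.

(b) Necessity follows from (a) and from the description of $R^\perp$ in Section 4. Conversely, let $(p,\mu)$ be an abnormal multiplier with all $\mu_\alpha\ge0$. Taking $v\in\mathcal K\cap Y$ in (9), we get $\mu_\alpha=0$ for all $\alpha$. Then $p(t_1)\perp R$, so $(p,\mu)=(0,0)$. $\square$

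**THEOREM 5.4** Assume (H). The following are equivalent.

a. $(x_0,u_0)$ is weakly normal.

b. There is $c>0$ such that $\operatorname{dist}(u,S_-)\le c|E(u)-\xi_1|$ for all $u\in\mathcal M_-$ near $u_0$.

c. The tangent cone of $S_-$ at $u_0$ has an interior point relative to $Y$.

*Proof.* (a) ⇒ (b). We use the following theorem of Robinson (1976). Let $g$ be a $C^1$ map between Banach spaces and $K$ a closed convex cone with $g(a_0)\in K$. If 0 is interior to $g(a_0)+\operatorname{Im}g'(a_0)-K$, then
$$\operatorname{dist}(a,g^{-1}(K))\le c\operatorname{dist}(g(a),K)\quad\text{near }a_0.$$
Apply it, in a chart of $\mathcal M$, to $g=(E-\xi_1,\Gamma_1,\dots,\Gamma_r)$, with $K$ the product of $\{0\}$ and the cone of nonpositive functions. The interiority condition holds by Lemma 5.3(b).

(b) ⇒ (c). By (b), every element of the relatively open set $\mathcal K\cap Y$ is tangent to $S_-$. Suppose this set is empty, and take $(p,\mu)$ from Lemma 5.3(a), say with $\mu_1\not\equiv0$. Choose a set $\Sigma\subset\{\mu_1>0\}$ of small measure $\eta>0$. Define $v\in\mathcal K$ by (8) with $h=0$, $e_\beta=0$ and $e_\alpha=-\eta-1_\Sigma$. Then
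$$\Gamma_1'v\le-1\ \text{ on }\Sigma,\qquad E'(u_0)v=O(\eta).$$

Let $u_\epsilon\in\mathcal M_-$ be a curve with initial velocity $v$. By (b) there are $\bar u_\epsilon\in S_-$ with
$$\|\bar u_\epsilon-u_\epsilon\|\le c\epsilon|E'(u_0)v|+o(\epsilon).$$
Since $\Gamma$ is locally Lipschitz, we can fix $\eta$ so small that $\Gamma_1(\bar u_\epsilon)\le-\epsilon/2$ on $\Sigma$ for all small $\epsilon>0$. Consequently,
$$\int_T\langle\mu,\Gamma(\bar u_\epsilon)\rangle\,dt\le-\frac\epsilon2\int_\Sigma\mu_1\,dt .$$
By (9), the function $u\mapsto\int_T\langle\mu,\Gamma(u)\rangle\,dt-\langle p(t_1),E(u)-\xi_1\rangle$ vanishes at $u_0$ together with its derivative. The left-hand side above is therefore $O(\epsilon^2)$, a contradiction.

(c) ⇒ (a). Since $S_-\subset S$, Theorem 4.2 gives $R=\mathbb R^n$. Suppose $\mathcal K\cap Y=\emptyset$, and take $(p,\mu)$ as before. A vector $v$ tangent to $S_-$ satisfies $\mu_\alpha\Gamma_\alpha'v\le0$ for all $\alpha$, and hence $\mu_1\Gamma_1'v=0$ by (9). By (c), this equation holds on all of $Y$, which has finite codimension in $\mathcal T$. But (8) shows that the map $v\mapsto\mu_1\Gamma_1'v$ on $\mathcal T$ takes every value $\mu_1e_1$ with $e_1\in L^\infty$, so it has infinite rank. Thus $\mathcal K\cap Y\neq\emptyset$, and Lemma 5.3(b) applies. $\square$

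**NOTE 5.5** When inequalities are present, Abadie's condition in the original variables does not imply weak normality. Consider $\dot x=u_2-u_1^2$, $-u_2\le0$, with zero endpoints. The zero process has the abnormal multiplier $(p,\mu)=(-1,1)$. The linearized constraints force $v_2=0$, and each such $v$ is tangent to the admissible family $(\epsilon v_1,\epsilon^2v_1^2)$.

## 6. Second-order conditions

We return to equality constraints and ask whether the second-order condition might hold although the embedding lemma fails. We assume the following.

**A.** The functions $f$ and $\varphi$ are affine in $u$. For every $t\in T$, the restriction of $f_u(t,x_0(t))$ to $\ker\varphi_u(t,x_0(t))$ is not zero.

By a *Lagrangian* we mean a polynomial in $(x,u)$ with coefficients in $L^\infty(T)$. Let
$$H=\langle p,f\rangle-L-\langle\mu,\varphi\rangle.$$
A *multiplier* is a pair $(p,\mu)$ such that $\dot p=-H_x^*$ and $H_u=0$ along the process. The corresponding second variation is
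$$J(v)=-\int_T\{\langle y_v,H_{xx}y_v\rangle+2\langle y_v,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt .$$

**THEOREM 6.1** Assume (H) and (A). The following are equivalent.

a. $(x_0,u_0)$ is normal.

b. For every Lagrangian for which $(x_0,u_0)$ solves the problem, and for every multiplier, $J\ge0$ on $Y$.

More precisely, if the process is abnormal, it is the unique solution for some Lagrangian with $L_{uu}\ge2I$ for which $(0,0)$ is a multiplier and $J$ takes a negative value on $Y$.

Put $T_\delta=[t_0+\delta,t_1-\delta]$. We need one more auxiliary result.

**LEMMA 6.2** Assume (A). For every small $\delta>0$ there is $v\in Y$ such that $y_v$ has no zero in $T_\delta$.

*Proof.* The functions $y_v$, $v\in Y$, are the solutions of $\dot y=\hat Ay+\hat Bw$, with $w$ arbitrary, which vanish at $t_0$ and $t_1$. Using a fundamental matrix, we may assume that the equation is $\dot y=C(t)w$, where $C$ is continuous and never zero.

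For an interval $\Delta$, let $R(\Delta)$ be the span of the ranges of $C(\tau)$, $\tau\in\Delta$. The possible values of $y(t)$ form the space
$$W(t)=R([t_0,t])\cap R([t,t_1])\supset\operatorname{Im}C(t)\qquad(t\in T_\delta).$$
Both factors are monotone in $t$. There is thus a finite partition $(\tau_i)$ of $T_\delta$ such that $W$ is constant on each open subinterval. Choose $y$ with $y(\tau_i)\ne0$ for all $i$.

Remove small neighbourhoods of the $\tau_i$, on whose closures $y\neq0$, from the subintervals where $\dim W\ge2$. A compact set $\Sigma$ remains. Take a finite-dimensional space of Lipschitz solutions which contains $y$ and whose values span at least a plane at each point of $\Sigma$. In a ball of this space, the elements which vanish somewhere in a part of $\Sigma$ of diameter $h$ form a set of measure $O(h^2)$. Hence almost no element vanishes in $\Sigma$. After a small perturbation, $y$ has zeros in $T_\delta$ only inside subintervals where $\dim W=1$.

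On such a subinterval $[\tau_i,\tau_{i+1}]$, the range of $C(t)$ is a fixed line which contains both end values of $y$. Change the sign of $y$ on $[\tau_{i+1},t_1]$, if necessary, so that these values point in the same direction, and join them linearly. Doing this on each such subinterval proves the lemma. $\square$

*Proof of Theorem 6.1.* The implication (a) ⇒ (b) is the classical one. If $u_\epsilon\in S$ is a smooth curve with initial velocity $v$, integration by parts gives
$$0\le I(x_{u_\epsilon},u_\epsilon)-I(x_0,u_0)=\tfrac12\epsilon^2J(v)+o(\epsilon^2).$$

Suppose the process is abnormal. We work with $\mathcal U=L^2$, as permitted by Note 4.3, and let $F$ be the polynomial in (3). The projection $\rho'(u_0)$ onto $\mathcal T$ preserves $L^\infty$, and $Y$ has finite codimension in $\mathcal T$. Hence bounded variations are dense in $Y$, and it suffices to make $J$ negative at some variation in $L^2$.

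*Choice of a variation.* Let $Y_\delta$ be the closed subspace of those $v\in Y$ for which $(y_v,v)=0$ on $T_\delta$. Let $\Pi_\delta$ be the orthogonal projection of $Y$ onto the orthogonal complement of $Y_\delta$. It leaves $(y_v,v)$ unchanged on $T_\delta$, and $\Pi_\delta v\to v$ as $\delta\downarrow0$. Fix $\delta$ such that $F\circ\Pi_\delta\not\equiv0$.

By Lemma 6.2, the variations for which $y_v$ has no zero in $T_\delta$ form a nonempty open set. This set contains a bounded $v$ with $F(\Pi_\delta v)\ne0$. Put $\bar v=\Pi_\delta v/\|\Pi_\delta v\|$ and $\bar y=y_{\bar v}$. Choose $\eta>0$ such that $|F|$ is bounded away from zero on the ball of radius $2\eta$ about $\bar v$.

*Choice of a quadratic form.* Define $\kappa$ by $\kappa\int_{T_\delta}|\bar y|^2dt=1+\eta^2$. Writing $y=y_v$, let
$$J_0(v)=\int_T|v|^2dt-\kappa\int_{T_\delta}|y|^2dt,\qquad J_1(v)=\int_{T_\delta}\Big|(y,v)-\frac{\langle y,\bar y\rangle}{|\bar y|^2}(\bar y,\bar v)\Big|^2dt .$$
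Both integrands have bounded coefficients. If $J_1(v)=0$, then $(y,v)=c(t)(\bar y,\bar v)$ on $T_\delta$, and the variational equation gives $\dot c\,\bar y=0$. Thus $c$ is constant and $v\in c\bar v+Y_\delta$.

We claim that, for some $\gamma>0$, no unit vector $v\in Y$ satisfies both
$$J_0(v)+\gamma J_1(v)\le1/\gamma\qquad\text{and}\qquad|F(v)|\le1/\gamma.\tag{10}$$
Otherwise there are unit vectors $v_j$ satisfying (10) with $\gamma=j$. Along a subsequence, $v_j\to v$ weakly and $y_{v_j}\to y_v$ uniformly. Since $J_0$ is bounded on the unit sphere and $J_1$ is weakly lower semicontinuous, $J_1(v)=0$. Hence $v\in c\bar v+Y_\delta$, with $c=\langle v,\bar v\rangle$.

From $J_0(v_j)\le1/j$ we get $1\le(1+\eta^2)c^2$. Therefore
$$\|v_j-c\bar v\|^2\to1-c^2\le\eta^2c^2 .$$
For large $j$, the vector $v_j/c$ lies within $2\eta$ of $\bar v$. This contradicts $F(v_j)\to0$ and proves the claim.

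*Choice of the Lagrangian.* Let $\Omega(t,y,v)$ be the integrand of $J_0+\gamma J_1$, and put
$$L_j(t,x,u)=\Omega(t,x-x_0(t),u-u_0(t))+j|x-x_0(t)|^4 .$$
The given process has cost zero, $(L_j)_{uu}\ge2I$, and $(0,0)$ is a multiplier. Its second variation is $J=2(J_0+\gamma J_1)$, so $J(\bar v)=-2\eta^2<0$.

It remains to show that, for some $j$, every other admissible process has positive cost. If not, for each $j$ there is an admissible $(x_j,u_j)$, with $u_j\ne u_0$, whose cost for $L_j$ is nonpositive. Then
$$\|u_j-u_0\|^2+j\int_T|x_j-x_0|^4dt\le\kappa\int_T|x_j-x_0|^2dt .$$
By the Cauchy–Schwarz inequality the right-hand side tends to zero, so $u_j\to u_0$ in $L^2$.

Write $u_j=\chi(a_j,0)$ and $v_j=a_j/\|a_j\|$. By (3), $F(v_j)\to0$. Also, $(x_j-x_0,u_j-u_0)$ differs from $(y_{a_j},a_j)$ by $O(\|a_j\|^2)$, so
$$\limsup_{j\to\infty}\,(J_0+\gamma J_1)(v_j)\le0.$$
Thus $v_j$ satisfies (10) for large $j$, a contradiction. $\square$

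**NOTE 6.3** The theorem does not extend to all systems which are nonlinear in $u$. For $\dot x=u^3$ with zero endpoints, the zero process is abnormal and satisfies (H). Suppose it is a solution and has a multiplier, so that $L_u=0$ along it and $J(v)=\int_T L_{uu}v^2dt$. The control $\epsilon v$ becomes admissible when it is replaced by $\pm1$ on an interval of length $O(\epsilon^3)$. The resulting increment of the cost is $\frac12\epsilon^2J(v)+O(\epsilon^3)$, so $J(v)\ge0$.

For the Lagrangian constructed in Theorem 6.1, the multipliers are precisely the solutions of (7). If these contribute nothing to $J$ on $Y$, which is the degenerate case where the Hessian of the endpoint map gives no information, then the second-order condition fails for every multiplier. Our last example is of this kind.

**EXAMPLE 6.4** Consider the problem of minimizing $\int_0^\pi\{u_1^2(t)-\kappa x_1^2(t)\}\,dt$ subject to
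$$\dot x=u\in\mathbb R^2,\qquad x(0)=x(\pi)=0,\qquad u_2-x_1^3=0 .$$
The zero process has the abnormal multiplier $p\equiv(0,1)$, $\mu\equiv1$. Assumption (A) is clear. So is (H), since three brackets of $\partial_{x_1}$ with $x_1^3\partial_{x_2}$ give $6\partial_{x_2}$.

Let $\kappa_0$ be the minimum of $\int_0^\pi\dot x_1^2\,dt$ over those $x_1\in H_0^1(0,\pi)$ with $\int_0^\pi x_1^2\,dt=1$ and $\int_0^\pi x_1^3\,dt=0$. This minimum is attained. It exceeds 1 because $\int_0^\pi\sin^3t\,dt\ne0$. For $1<\kappa<\kappa_0$, the zero process is therefore the unique solution. Yet every multiplier gives
$$J(v)=2\int_0^\pi\{v_1^2(t)-\kappa y_1^2(t)\}\,dt,$$
and for the admissible variation $v(t)=(\cos t,0)$ this equals $\pi(1-\kappa)<0$.
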